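\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\Id}{\operatorname{Id}}

\begin{document}

\title{Cycling of the Douglas--Rachford algorithm\\
for a hyperplane and a doubleton: a counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Dao and Lindstrom showed that the Douglas--Rachford algorithm for a
hyperplane and two points on opposite sides of it eventually cycles exactly when
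the distances of the points to the hyperplane have a rational ratio. Their proof
establishes boundedness of the iterates by working out which point is selected at
each step. We give a short proof that needs neither the selection rule nor
boundedness. One inequality shows that, in the rational case, the first $N$
iterates occupy only $O(\sqrt N)$ positions, so two of them coincide. We also
clarify the role of ties and give a brief derivation of the known closed-form
expressions.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary: 47H10, 49M27; Secondary: 65K10, 90C26.

\noindent{\bfseries Keywords:}
cycling, doubleton, Douglas--Rachford algorithm, hyperplane, perceptron,
pigeonhole principle
}

\section{Introduction}
\label{s:intro}

The Douglas--Rachford (DR) algorithm \cite{DR56,LM79} looks for a common point of
two sets by reflecting in each and then averaging; see \cite{LS} for a survey. It
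can cycle when one set is not convex \cite{BN14,ABT16}. The case of a hyperplane
and a finite set lying on one side of it was treated in \cite{BD17}. For two
points on opposite sides, Bauschke, Dao and Lindstrom \cite[Theorem~4.1]{BDL}
proved that cycling is equivalent to rationality of the ratio of their distances
to the hyperplane. Their argument, the only earlier one known to us, computes the
thresholds at which the nearest point changes, deduces that the iterates are
bounded, and then reduces two counting sequences modulo a rational relation.

The \emph{aim} of this note is to prove that characterization
(Theorem~\ref{t:cycling}) without any of these three steps. A repeated iterate is
forced as soon as the distance to the hyperplane grows \emph{sublinearly}, and a
bound of order $\sqrt n$ comes straight from the definition of a nearest point
(Lemma~\ref{l:growth}). This estimate is modelled on the one in Novikoff's proof
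of the perceptron convergence theorem \cite{Nov62}. The recurrence
\eqref{e:step}--\eqref{e:parts}, the plan of finding a repeated iterate, and the
easy implication from cycling to rationality are as in \cite{BDL}. No proof below
relies on an outside result.

Section~\ref{s:setup} fixes notation, Section~\ref{s:finite} contains the
estimate, and Section~\ref{s:cycling} proves the characterization.
Section~\ref{s:closed}, which is independent of the two preceding sections,
recovers the closed-form expressions of \cite{BDL}. Section~\ref{s:conclusion}
sums up.

\section{The set up}
\label{s:setup}

Let $X$ be a real Hilbert space, of any dimension, and write
$\NN=\{0,1,\dots\}$ and $\NN^*=\NN\setminus\{0\}$. The standing assumptions are
\begin{equation}
\label{e:standing}
\boxed{\;A=\{u\}^\perp,\quad \|u\|=1,\quad B=\{b_1,\dots,b_m\}\subseteq X,\quad
\beta_i:=\scal{b_i}{u},\quad \beta_1<0<\beta_m.\;}
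\end{equation}
For $S\in\{A,B\}$, let $d_S(x)$ be the distance from $x$ to $S$, let $P_Sx$ be the
set of points of $S$ nearest to $x$, and put $R_S:=2P_S-\Id$. Thus
$P_Ax=x-\scal{x}{u}u$ and $d_A(x)=|\scal{x}{u}|$. A \emph{DR sequence} is a
sequence $(x_n)_\nnn$ in $X$ such that
\begin{equation}
(\forall\nnn)\quad x_{n+1}\in Tx_n,\quad\text{where}\quad
T:=\tfrac12(\Id+R_BR_A)=\Id-P_A+P_BR_A.
\end{equation}
Write $x_n=a_n+t_nu$ with $a_n:=P_Ax_n$ and $t_n:=\scal{x_n}{u}$. Then
$R_Ax_n=a_n-t_nu$, so a DR step reads
\begin{equation}
\label{e:step}
\boxed{\;x_{n+1}=t_nu+b_{k(n+1)}\quad\text{with}\quad
b_{k(n+1)}\in P_B(a_n-t_nu)\;}
\end{equation}
for some $k(n+1)\in\{1,\dots,m\}$. Its components along $u$ and $A$ are
\begin{equation}
\label{e:parts}
t_{n+1}=t_n+\beta_{k(n+1)}\quad\text{and}\quad a_{n+1}=P_Ab_{k(n+1)}.
\end{equation}

A DR sequence \emph{cycles} if it is eventually periodic. It \emph{breaks ties
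consistently} if
\begin{equation}
\label{e:ties}
x_i=x_j\quad\Longrightarrow\quad x_{i+1}=x_{j+1}.
\end{equation}
This holds when no tie occurs in \eqref{e:step}, and also when the algorithm is
run with any fixed selection of $P_B$. Condition \eqref{e:ties} is used tacitly in
the proof of \cite[Theorem~4.1]{BDL}, in passing from a repeated iterate to a
cycle, and that theorem fails if ties may be broken arbitrarily
(Example~\ref{ex:ties}).

\section{Hyperplane and finitely many points: a growth estimate}
\label{s:finite}

The following estimate holds for every DR sequence.

\begin{lemma}
\label{l:growth}
There exists $C\geq0$ such that $t_n^2\leq t_0^2+Cn$ for all $\nnn$.
\end{lemma}

\begin{proof}
By \eqref{e:parts}, the $a_n$ take finitely many values, so we may set
$C:=\max_{b\in B,\,\nnn}\|b-a_n\|^2$. Let $\nnn$ and $b\in B$. Since $a_n\in A$,
we get from \eqref{e:step} that
\begin{equation}
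|t_{n+1}|=d_A(x_{n+1})\leq\|x_{n+1}-a_n\|
=\|b_{k(n+1)}-(a_n-t_nu)\|\leq\|b-(a_n-t_nu)\|.
\end{equation}
Squaring and using $\scal{a_n}{u}=0$ gives
\begin{equation}
\label{e:key}
t_{n+1}^2\leq t_n^2+2t_n\scal{b}{u}+C.
\end{equation}
As $\beta_1<0<\beta_m$, one of $b=b_1$ and $b=b_m$ satisfies
$t_n\scal{b}{u}\leq0$. Hence $t_{n+1}^2\leq t_n^2+C$, and the claim follows by
summation.
\end{proof}

\section{Hyperplane and doubleton: cycling by counting}
\label{s:cycling}

For the rest of the note we take $m=2$, so that
\begin{equation}
\boxed{\;B=\{b_1,b_2\},\quad d_A(b_1)=-\beta_1>0,\quad d_A(b_2)=\beta_2>0.\;}
\end{equation}

\begin{theorem}[cycling and rationality]
\label{t:cycling}
Let $(x_n)_\nnn$ be a DR sequence, with any starting point, that breaks ties
consistently. Then $(x_n)_\nnn$ cycles if and only if $d_A(b_1)/d_A(b_2)\in\QQ$.
\end{theorem}

\begin{proof}
``$\Leftarrow$'': Choose $\delta>0$ with $\beta_1,\beta_2\in\delta\ZZ$, and let
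$N\in\NN^*$. By \eqref{e:parts} and Lemma~\ref{l:growth}, the numbers
$t_0,\dots,t_{N-1}$ lie in $t_0+\delta\ZZ$ and have absolute value at most
$\sqrt{t_0^2+CN}$. So, by \eqref{e:step}, the $N$ iterates $x_1,\dots,x_N$ take at
most
\begin{equation}
2\Big(1+\frac{2}{\delta}\sqrt{t_0^2+CN}\Big)
\end{equation}
values. For large $N$ this is less than $N$. Two iterates therefore coincide, and
the sequence cycles by \eqref{e:ties}.

``$\Rightarrow$'': Take $i<j$ with $x_i=x_j$. By \eqref{e:parts},
$0=t_j-t_i=q_1\beta_1+q_2\beta_2$ for some $q_1,q_2\in\NN$ with $q_1+q_2=j-i>0$.
Since $\beta_2\neq0$, we have $q_1\neq0$, and so
$d_A(b_1)/d_A(b_2)=-\beta_1/\beta_2=q_2/q_1\in\QQ$.
\end{proof}

This completes the proof of the main result. We now describe what happens without
\eqref{e:ties}.

\begin{example}[ties matter]
\label{ex:ties}
Let $X=\RR$, $A=\{0\}$ and $B=\{-1,1\}$. The ratio of the distances is $1$, yet
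some DR sequences do not cycle.
\end{example}

\begin{proof}
Here $Tx=x+P_B(-x)$, so $T0=\{-1,1\}$ and $T(\pm1)=\{0\}$. Thus
$(0,\varepsilon_1,0,\varepsilon_2,\dots)$ is a DR sequence for every choice of
signs $\varepsilon_i\in\{-1,1\}$, including those that are not eventually
periodic.
\end{proof}

\begin{remark}[boundedness and arbitrary ties]
Boundedness was not needed above, but it also follows from \eqref{e:key}, for any
$B$ as in \eqref{e:standing}. With $\mu:=\min\{-\beta_1,\beta_m\}$, the choice of
$b$ in the proof of Lemma~\ref{l:growth} gives
$t_{n+1}^2\leq t_n^2-2\mu|t_n|+C$. According to whether or not
$|t_n|\geq C/(2\mu)$, we get
\begin{equation}
t_{n+1}^2\leq t_n^2\quad\text{or}\quad t_{n+1}^2\leq C+C^2/(4\mu^2).
\end{equation}
Hence every DR sequence is bounded, as was shown in
\cite[Proposition~3.1(ii)]{BDL}. (Welling \cite{Wel09} argues similarly for the
herding algorithm; see also \cite{BL70} for boundedness of the perceptron.)

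For a doubleton it follows that, \emph{however ties are broken, a DR sequence
takes finitely many values if and only if $d_A(b_1)/d_A(b_2)\in\QQ$}. Indeed,
bounded subsets of $t_0+\delta\ZZ$ are finite, and the proof of
``$\Rightarrow$'' used only a single repetition.
\end{remark}

\section{Hyperplane and doubleton: the closed-form expressions}
\label{s:closed}

For completeness we also prove the other theorem of Bauschke, Dao and Lindstrom,
\cite[Theorem~5.1]{BDL}. The invariance argument below is their Proposition~5.1,
restated for a single interval. The formulas then follow without a case analysis
of floor functions. Set
\begin{equation}
\boxed{\;\lambda:=\beta_2-\beta_1,\quad
\beta:=-\frac{\|b_2-b_1\|^2}{2\lambda},\quad
I:=\left]\beta,\beta+\lambda\right].\;}
\end{equation}
In place of \eqref{e:ties} we use the convention of \cite[Section~5]{BDL}: if
$k(n)=1$ and $P_BR_Ax_n=B$, then $k(n+1)=2$. The initial condition imposed there
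is that either $k(1)=1$ and $t_1\in\left]\beta,\beta+\beta_2\right]$, or $k(1)=2$
and $t_1\in\left]\beta+\beta_2,\beta+\lambda\right]$. Since
$t_0=t_1-\beta_{k(1)}$, it says precisely that $t_0,t_1\in I$.

\begin{theorem}[closed-form expressions]
\label{t:closed}
Suppose that $\beta+\beta_2\geq0$ and $t_0,t_1\in I$. For $\nnn$ put
$l_n:=\lfloor(\beta+\lambda-t_0-n\beta_1)/\lambda\rfloor$. Then, for all
$n\in\NN^*$,
\begin{equation}
\label{e:tn}
t_n=t_0+n\beta_1+l_n\lambda
=t_0-\left\lfloor\frac{\beta+\lambda-t_0-n\beta_2}{\lambda}\right\rfloor\beta_1
+l_n\beta_2
\end{equation}
and $x_n=t_{n-1}u+b_{k(n)}$, where
\begin{equation}
\label{e:kn}
k(n)=l_n-l_{n-1}+1=
\begin{cases}
1&\text{if }t_n\leq\beta+\beta_2,\\
2&\text{if }t_n>\beta+\beta_2.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
We first show by induction that every $t_n$ lies in $I$. Let $n\in\NN^*$ and
$t_{n-1},t_n\in I$. By \eqref{e:parts},
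$R_Ax_n=b_{k(n)}-(t_n+\beta_{k(n)})u$, whence
\begin{equation}
\frac{\|b_2-R_Ax_n\|^2-\|b_1-R_Ax_n\|^2}{2\lambda}=
\begin{cases}
t_n+\beta_1-\beta&\text{if }k(n)=1,\\
t_n+\beta_2+\beta&\text{if }k(n)=2.
\end{cases}
\end{equation}

\emph{Case 1}: $k(n)=1$. If $t_n+\beta_1>\beta$, then $k(n+1)=1$ and
$\beta<t_{n+1}<t_n$. Otherwise $k(n+1)=2$ and
$t_n<t_{n+1}=t_n+\beta_1+\lambda\leq\beta+\lambda$. Either way $t_{n+1}\in I$.

\emph{Case 2}: $k(n)=2$. Here
$t_n+\beta_2+\beta=t_{n-1}+2\beta_2+\beta>2(\beta+\beta_2)\geq0$, so $k(n+1)=1$.
The Cauchy--Schwarz inequality gives $\lambda\leq\|b_2-b_1\|$, so
$\lambda\leq-2\beta\leq2\beta_2$ and hence $\beta_1+\beta_2\geq0$. Therefore
$t_{n-1}\leq t_{n-1}+\beta_2+\beta_1=t_{n+1}<t_n$, and again $t_{n+1}\in I$.

Now fix $\nnn$, and let $l$ be the number of $j\in\{1,\dots,n\}$ with $k(j)=2$.
Then $t_n=t_0+n\beta_1+l\lambda$, and $\beta<t_n\leq\beta+\lambda$ forces $l=l_n$.
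This proves the first equalities in \eqref{e:tn} and \eqref{e:kn}. The floor
displayed in \eqref{e:tn} equals $l_n-n$, which gives the second equality there.
Finally, $t_{n-1}\in I$ implies
$t_{n-1}+\beta_1\leq\beta+\beta_2<t_{n-1}+\beta_2$, which gives the second
equality in \eqref{e:kn}. The formula for $x_n$ is \eqref{e:step}.
\end{proof}

\section{Conclusion}
\label{s:conclusion}

The cycling theorem of Bauschke, Dao and Lindstrom follows from one nearest-point
inequality and the pigeonhole principle. The squared distance to the hyperplane
increases by at most a constant per step, and in the rational case this leaves
too few positions for the iterates to be distinct. Which of the two points is
selected at a given step matters only for the closed-form expressions.

\end{document}
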